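# A Direct Proof of Predual Duality for Weighted Total Generalized Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller, Papafitsoros, Rautenberg and Sun identified the predual of the image reconstruction problem with second-order Total Generalized Variation (TGV) and continuous weights, and showed that there is no duality gap. We give a short, self-contained proof of their theorem. Its core is an explicit smoothing operator on Lipschitz domains that preserves, up to a factor tending to one, pointwise bounds on a symmetric matrix field and on its divergence. The remaining steps are Taylor's formula and the completion of a square. The proof uses no functions of bounded deformation, no strict approximation of measures and no abstract duality theorem. The minimum representation of weighted TGV and the primal-dual optimality system are recovered as well.

## 1. Introduction

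This note concerns the duality theory of the reconstruction problem

$$
\text{minimize}\quad \mathcal P(u):=\tfrac12\|Tu-f\|_{L^2(\Omega)}^2+\mathrm{TGV}^2_{\boldsymbol\alpha}(u)\quad\text{over } u\in \mathrm{BV}(\Omega), \tag{1.1}
$$

whose regularizer is defined for $u\in L^1(\Omega)$ by

$$
\mathrm{TGV}^2_{\boldsymbol\alpha}(u)=\sup\Big\{\int_\Omega u\operatorname{div}^2\phi\,dx:\ \phi\in C_c^\infty(\Omega,\mathcal S^{d\times d}),\ |\phi|_r\le\alpha_0,\ |\operatorname{div}\phi|_r\le\alpha_1\text{ in }\Omega\Big\}. \tag{1.2}
$$

Throughout, $\Omega\subset\mathbb R^d$ is bounded and open with Lipschitz boundary, $f\in L^2(\Omega)$, and $T$ is a bounded linear operator. The weights $\alpha_0,\alpha_1\in C(\overline\Omega)$ are bounded below by a positive constant. We write $\mathcal S^{d\times d}$ for the symmetric matrices. In applications $|\cdot|_r$ is an $\ell^r$ norm, but any norms on $\mathbb R^d$ and $\mathcal S^{d\times d}$ are allowed here.

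TGV with constant weights is due to Bredies, Kunisch and Pock [4]. Continuous weights were treated by Hintermüller, Papafitsoros, Rautenberg and Sun [11]; see [7] for piecewise constant ones. The central analytical result of [11], its Proposition 3.1, extends the total variation theory of [9]. It states that, when $T^*T$ is invertible, (1.1) is dual to a quadratic problem with pointwise constraints in $W_0^d(\operatorname{div}^2;\Omega)$. The difficulty lies in showing that the supremum (1.2) does not increase when fields from this larger space are admitted [11, Proposition 2.2].

The only earlier proof known to us is indirect. It was found by Bredies and Holler [3, Proposition 3.3] and adapted to weights in [11]. One first uses Fenchel duality to write TGV as a minimum over the space $\mathrm{BD}(\Omega)$ of functions of bounded deformation. One then combines two strict approximation theorems, in $\mathrm{BD}$ and in $\mathrm{BV}$, with Reshetnyak's continuity theorem, and obtains density by biconjugation. The argument also invokes the norm equivalence of Bredies and Valkonen [5], which rests on the Sobolev–Korn inequality. Finally, the Attouch–Brezis theorem closes the duality gap.

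We instead write down the approximating test functions. For an admissible field $p$ they are, up to a scalar factor tending to one,

$$
\phi_t(y)=\int_\Omega\rho_t\big(y-x-tX(x)\big)\,A_t(x)\,p(x)\,A_t(x)^\top dx,\qquad A_t=I+tDX, \tag{1.3}
$$

where $\rho_t$ is a mollifier and $X$ is a smooth vector field pointing into $\Omega$. Both constraints are then checked with the product rule.

Several ingredients of (1.3) are known. Transversal fields on Lipschitz domains are studied in [14], and $p\mapsto ApA^\top$ is the usual Piola transformation of stresses. The closest construction is the commuting mollifier of Ern and Guermond [8] for the de Rham complex. Our scalar operator $M_t$ is, up to normalization, the adjoint of theirs. Mollifying and rescaling is the standard way to treat a single pointwise constraint [10, 12, 13]. What we add concerns symmetric matrix fields, for which (1.3) does not commute with the divergences. We show that the defect is uniformly small in the first divergence, which is constrained, and small in the Lebesgue norm in the second, which is not.

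**The structure of the paper.** Section 2 contains the density result and a direct proof that finite TGV implies bounded variation. The duality theorem follows in Section 3, and we derive the optimality system from it. The minimum representation of TGV, which the duality theorem no longer needs, is proved in Appendix A.

## 2. Test functions for the weighted TGV functional

### 2.1. Function spaces

Fix $1\le s<\infty$ and let $s'$ be the conjugate exponent. The divergence of a matrix field is taken row by row, and $\operatorname{div}^2=\operatorname{div}\operatorname{div}$. As in [11], $W_0^s(\operatorname{div};\Omega)$ and $W_0^s(\operatorname{div}^2;\Omega)$ are the closures of $C_c^\infty(\Omega,\mathbb R^d)$ and $C_c^\infty(\Omega,\mathcal S^{d\times d})$ in the respective graph norms

$$
\|q\|_{L^s}+\|\operatorname{div}q\|_{L^s},\qquad \|p\|_{L^s}+\|\operatorname{div}p\|_{L^s}+\|\operatorname{div}^2p\|_{L^s}.
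$$

The set of admissible fields is

$$
K:=\{p\in W_0^s(\operatorname{div}^2;\Omega):\ |p|_r\le\alpha_0,\ |\operatorname{div}p|_r\le\alpha_1\text{ a.e. in }\Omega\}.
$$

We write $|\cdot|$ for the Euclidean norm, a colon for the Frobenius product, and $\langle u,v\rangle=\int_\Omega uv\,dx$. Functions on $\Omega$ are extended by zero. Constants $C$ do not depend on the small parameter $t>0$.

### 2.2. An inward mollifier

There are finitely many open balls $U_i$ covering $\overline\Omega$, vectors $v_i\in\mathbb R^d$ and $t_0>0$ such that

$$
x+t(v_i+z)\in\Omega\qquad\text{for all }x\in\overline\Omega\cap U_i,\quad |z|\le1,\quad 0<t\le t_0. \tag{2.1}
$$

Indeed, near an interior point take $v_i=0$. Near a boundary point, $\Omega$ is the region above the graph of an $L$-Lipschitz function in suitable orthonormal coordinates, and $v_i=(L+2)e_d$ works. Compactness gives a finite cover.

Choose $0\le\zeta_i\in C_c^\infty(U_i)$ with $\sum_i\zeta_i=1$ on $\overline\Omega$, and put

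$$
X:=\sum_i\zeta_iv_i,\qquad \Phi_t(x):=x+tX(x),\qquad A_t:=D\Phi_t=I+tDX.
$$

For small $t$, the map $\Phi_t$ is a diffeomorphism of $\mathbb R^d$. Let $\rho\ge0$ be smooth, supported in the unit ball and of integral one. For any kernel $k$ write $k_t=t^{-d}k(\cdot/t)$. For $g\in L^1(\Omega)$ define

$$
M_tg(y):=\int_\Omega\rho_t(y-\Phi_t(x))\,g(x)\,dx=(\rho_t*g^t)(y),\qquad g^t:=\frac{g}{\det A_t}\circ\Phi_t^{-1}. \tag{2.2}
$$

On vector and matrix fields, $M_t$ acts componentwise.

**Lemma 2.1.** *For sufficiently small $t$, the following hold.*

(i) *$M_tg\in C_c^\infty(\Omega)$ for every $g\in L^1(\Omega)$.*

(ii) *There are numbers $\kappa_t\to1$ such that $M_t\alpha_j\le\kappa_t\alpha_j$ in $\Omega$ for $j=0,1$.*

(iii) *The operators $M_t$ are uniformly bounded on $L^s(\Omega)$. For $g\in L^s(\Omega)$, we have $M_tg\to g$ and $t\nabla M_tg\to0$ in $L^s$ as $t\to0$.*

(iv) *$\operatorname{div}M_t(A_tq)=M_t\operatorname{div}q$ for every $q\in W_0^s(\operatorname{div};\Omega)$.*

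*Proof.* (i) The function $M_tg$ is smooth. It is supported in the compact set of points

$$
\Phi_t(x)+tz=x+\sum_it\zeta_i(x)(v_i+z),\qquad x\in\overline\Omega,\ |z|\le1.
$$

Starting from $x$, add the terms with $\zeta_i(x)>0$ one at a time. All partial sums stay within distance $Ct$ of $x$. Once $Ct<\min_i\operatorname{dist}(\operatorname{supp}\zeta_i,\partial U_i)$, they therefore lie in every $U_i$ with $\zeta_i(x)>0$. By (2.1), each step ends in $\Omega$.

(ii) By (2.2), $M_t1\le\sup(1/\det A_t)\le1+Ct$. Only points with $|x-y|\le Ct$ contribute to $M_t\alpha_j(y)$. At these points $\alpha_j(x)\le(1+o(1))\alpha_j(y)$ uniformly, because $\alpha_j$ is uniformly continuous and bounded away from zero.

(iii) The maps $g\mapsto g^t$ are uniformly bounded on $L^s(\mathbb R^d)$ by change of variables, and so are the $M_t$ by Young's inequality. The convergence $g^t\to g$ in $L^s$ is clear for $g\in C_c(\mathbb R^d)$ and follows for all $g\in L^s$ by density. Hence, for every $k\in C_c^\infty(\mathbb R^d)$,

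$$
k_t*g^t=k_t*(g^t-g)+k_t*g\longrightarrow\Big(\int k\,dx\Big)g\quad\text{in }L^s.
$$

Take $k=\rho$, and then $k=\partial_j\rho$, which has integral zero and satisfies $k_t=t\,\partial_j\rho_t$. (This is the cancellation behind Friedrichs' commutator lemma.)

(iv) For $q\in C_c^\infty(\Omega,\mathbb R^d)$, the chain rule and integration by parts give

$$
\operatorname{div}M_t(A_tq)(y)=-\int_\Omega\nabla_x\big[\rho_t(y-\Phi_t(x))\big]\cdot q(x)\,dx=M_t(\operatorname{div}q)(y).
$$

For fixed $t$ and $y$, both sides are continuous in $q\in W_0^s(\operatorname{div};\Omega)$. ∎

### 2.3. Density of smooth admissible fields

For $s=d$, identity (2.3) below is [11, Proposition 2.2].

**Proposition 2.2.** *The set $K\cap C_c^\infty(\Omega,\mathcal S^{d\times d})$ is dense in $K$ in the norm of $W_0^s(\operatorname{div}^2;\Omega)$. Consequently,*

$$
\mathrm{TGV}^2_{\boldsymbol\alpha}(u)=\sup_{p\in K}\,\langle u,\operatorname{div}^2p\rangle\qquad\text{for all }u\in L^{s'}(\Omega). \tag{2.3}
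$$

*Proof.* Let $p\in W_0^s(\operatorname{div}^2;\Omega)$. Put $\phi_t:=M_t(A_tpA_t^\top)$, which lies in $C_c^\infty(\Omega,\mathcal S^{d\times d})$ by Lemma 2.1(i). Define a vector field $h$, independent of $t$, by $h_j:=p:\nabla^2X_j$.

The $j$-th row of $A_tpA_t^\top$, written as a column, is $A_tq_j$ with $q_j:=p\,(e_j+t\nabla X_j)$. The product rule gives

$$
\operatorname{div}q_j=(A_t\operatorname{div}p)_j+t\,h_j.
$$

Approximating $p$ by test functions shows that $q_j$ and $\operatorname{div}p$ belong to $W_0^s(\operatorname{div};\Omega)$. We apply Lemma 2.1(iv), first to the $q_j$ and then to $\operatorname{div}p$, and obtain

$$
\operatorname{div}\phi_t=M_t(A_t\operatorname{div}p+t\,h),\qquad
\operatorname{div}^2\phi_t=M_t\operatorname{div}^2p+t\operatorname{div}M_th. \tag{2.4}
$$

Since $A_t\to I$ uniformly and $h\in L^s$, Lemma 2.1(iii) yields $\phi_t\to p$ in $W_0^s(\operatorname{div}^2;\Omega)$.

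Now let $p\in K$. Then $h$ is bounded, so $|h|_r\le C\alpha_1$. Thus, almost everywhere,

$$
|A_tpA_t^\top|_r\le(1+Ct)\alpha_0,\qquad |A_t\operatorname{div}p+t\,h|_r\le(1+Ct)\alpha_1.
$$

The kernel of $M_t$ is nonnegative, so $|M_tg|_r\le M_t|g|_r$. With $\lambda_t:=(1+Ct)\kappa_t\to1$, Lemma 2.1(ii) gives

$$
|\phi_t|_r\le\lambda_t\alpha_0,\qquad|\operatorname{div}\phi_t|_r\le\lambda_t\alpha_1\qquad\text{in }\Omega. \tag{2.5}
$$

Hence the fields $\phi_t/\lambda_t$ are admissible in (1.2) and converge to $p$. ∎

### 2.4. Finite TGV implies bounded variation

For constant weights, the next estimate is due to Bredies and Valkonen [5]. We prove it with explicit test functions, by transposing the classical derivation of Landau's inequality from Taylor's formula.

**Proposition 2.3.** *If $u\in L^1(\Omega)$ has finite TGV, then $u\in\mathrm{BV}(\Omega)$ and*

$$
|Du|(\Omega)\le C\big(\|u\|_{L^1}+\mathrm{TGV}^2_{\boldsymbol\alpha}(u)\big),
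$$

*with $C$ independent of $u$.*

*Proof.* Fix $i$ and $v=t_0(v_i+z)$ with $|z|\le1$, and write $\partial_v=v\cdot\nabla$. For $\psi\in C_c^\infty(\Omega\cap U_i)$ put

$$
g(x):=\int_0^1(1-\tau)\,\psi(x-\tau v)\,d\tau,\qquad\phi:=g\,vv^\top.
$$

The support of $\phi$ lies in $\operatorname{supp}\psi+[0,1]v$, which is a compact subset of $\Omega$ by (2.1). Integration by parts in $\tau$ gives

$$
\partial_vg=\psi-\int_0^1\psi(\cdot-\tau v)\,d\tau,\qquad\partial_v^2g=\partial_v\psi+\psi(\cdot-v)-\psi.
$$

Now $\operatorname{div}\phi=(\partial_vg)v$ and $\operatorname{div}^2\phi=\partial_v^2g$. In particular, $\phi$ and $\operatorname{div}\phi$ are bounded by $C\|\psi\|_\infty$. Testing (1.2) with suitable multiples of $\pm\phi$ yields

$$
|\langle u,\partial_v\psi\rangle|\le\big(2\|u\|_{L^1}+C\,\mathrm{TGV}^2_{\boldsymbol\alpha}(u)\big)\|\psi\|_\infty.
$$

The permitted vectors $v$ fill a ball, so they include a basis of $\mathbb R^d$. This bounds $|Du|(\Omega\cap U_i)$. Summing over $i$ with the partition of unity $(\zeta_i)$ finishes the proof. ∎

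## 3. The predual problem

Let $1<s<\infty$ and $T\in\mathcal L(L^{s'}(\Omega),L^2(\Omega))$. As in [11], assume that $B:=T^*T:L^{s'}(\Omega)\to L^s(\Omega)$ is invertible, and set

$$
\|v\|_B^2:=\langle B^{-1}v,v\rangle=\|TB^{-1}v\|_{L^2}^2.
$$

Since $v=T^*(TB^{-1}v)$, this norm is equivalent to that of $L^s(\Omega)$. The predual problem is

$$
\text{minimize}\quad\mathcal D(p):=\tfrac12\|T^*f-\operatorname{div}^2p\|_B^2-\tfrac12\|f\|_{L^2}^2\quad\text{over }p\in K. \tag{3.1}
$$

We pose (1.1) on $\mathrm{BV}(\Omega)\cap L^{s'}(\Omega)$, where $Tu$ is defined. For $s=d$ this is all of $\mathrm{BV}(\Omega)$ by the Sobolev embedding [1], and the following theorem is [11, Proposition 3.1]. For $s=2$ and $T=Id$ it is the denoising variant mentioned there, in any dimension. As in Chambolle's treatment of total variation [6], the primal solution is read off from a projection.

**Theorem 3.1.** *Problem (1.1) has a unique solution, and problem (3.1) has a solution. There is no duality gap:*

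$$
\min\mathcal P=\max_K\,(-\mathcal D).
$$

*Any solutions $u$ and $p$ of these problems satisfy*

$$
Bu=T^*f-\operatorname{div}^2p,\qquad\mathrm{TGV}^2_{\boldsymbol\alpha}(u)=\langle u,\operatorname{div}^2p\rangle. \tag{3.2}
$$

*Proof.* For $u\in L^{s'}(\Omega)$ and $p\in K$, expanding the square gives

$$
\mathcal P(u)+\mathcal D(p)=\tfrac12\|Bu-T^*f+\operatorname{div}^2p\|_B^2+\Big[\mathrm{TGV}^2_{\boldsymbol\alpha}(u)-\langle u,\operatorname{div}^2p\rangle\Big]. \tag{3.3}
$$

Both terms on the right are nonnegative, the second by Proposition 2.2. We construct a pair for which both vanish.

The set $K$ is nonempty, closed and convex. The space $W_0^s(\operatorname{div}^2;\Omega)$ is reflexive, being isomorphic to a closed subspace of a product of $L^s$ spaces. Minimizing sequences for (3.1) are bounded, because the constraints control $p$ and $\operatorname{div}p$, while $\mathcal D$ controls $\operatorname{div}^2p$. Hence the convex continuous functional $\mathcal D$ has a minimizer $\bar p\in K$.

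Put $\bar u:=B^{-1}(T^*f-\operatorname{div}^2\bar p)$. For every $p\in K$,

$$
0\le\mathcal D'(\bar p)(p-\bar p)=\langle\bar u,\operatorname{div}^2\bar p\rangle-\langle\bar u,\operatorname{div}^2p\rangle.
$$

By (2.3), $\mathrm{TGV}^2_{\boldsymbol\alpha}(\bar u)=\langle\bar u,\operatorname{div}^2\bar p\rangle<\infty$. Thus $\bar u\in\mathrm{BV}(\Omega)$ by Proposition 2.3, and $\mathcal P(\bar u)+\mathcal D(\bar p)=0$ by (3.3). It follows that $\bar u$ solves (1.1) and that there is no gap.

Finally, the left side of (3.3) vanishes at every pair of solutions, which gives (3.2). Taking $p=\bar p$ in (3.2) shows that $u=\bar u$. ∎

*Remark:* Invertibility of $B$ implies $\|u\|_{L^{s'}}\le C\|Tu\|_{L^2}$, so $L^{s'}(\Omega)$ is isomorphic to a Hilbert space. It is classical that this happens only for $s=2$. In particular, no case of [11, Proposition 3.1] is lost by excluding $s=1$. We have kept a general $s$ to match the formulation there. Section 2 does not involve $T$.

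We next recover the remaining dualization results of [11], which involve an auxiliary vector field. Let $|\cdot|_{r^*}$ denote the norms dual to $|\cdot|_r$. The space $\mathrm{BD}(\Omega)$ consists of those $w\in L^1(\Omega,\mathbb R^d)$ whose symmetrized distributional gradient $\mathcal Ew$ is a finite measure. For $u\in\mathrm{BV}(\Omega)$ and $w\in\mathrm{BD}(\Omega)$ put

$$
R(u,w):=\int_\Omega\alpha_1\,d|Du-w|_{r^*}+\int_\Omega\alpha_0\,d|\mathcal Ew|_{r^*}.
$$

The following is [11, Proposition 2.1]. We prove it in Appendix A.

**Proposition 3.2.** *For every $u\in\mathrm{BV}(\Omega)$, we have $\mathrm{TGV}^2_{\boldsymbol\alpha}(u)=\min_{w\in\mathrm{BD}(\Omega)}R(u,w)$.*

For $u\in L^1(\Omega)\setminus\mathrm{BV}(\Omega)$ both sides are infinite, the left by Proposition 2.3 and the right because $Du-w$ is never a finite measure.

Now let $s=d$, and define

$$
K_0:=\{p\in W_0^d(\operatorname{div}^2;\Omega):|p|_r\le\alpha_0\text{ a.e.}\},\qquad K_1:=\{q\in W_0^d(\operatorname{div};\Omega):|q|_r\le\alpha_1\text{ a.e.}\}.
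$$

The optimality system of [11, Proposition 3.2] is stated in terms of the pairings

$$
\langle\mathcal Ew,p\rangle:=-\int_\Omega w\cdot\operatorname{div}p\,dx,\qquad\langle Du-w,q\rangle:=-\int_\Omega(u\operatorname{div}q+w\cdot q)\,dx.
$$

They are well defined and continuous in $p$ and $q$, since $\mathrm{BV}(\Omega)$ and $\mathrm{BD}(\Omega)$ embed into $L^{d/(d-1)}$ on bounded Lipschitz domains [1, 2].

**Proposition 3.3.** *Let $(u,w)\in\mathrm{BV}(\Omega)\times\mathrm{BD}(\Omega)$, $p\in W_0^d(\operatorname{div}^2;\Omega)$ and $q=-\operatorname{div}p$. Then $(u,w)$ minimizes $\frac12\|Tu-f\|_{L^2}^2+R(u,w)$ and $p$ solves (3.1) if and only if*

$$
\begin{aligned}
&Bu=T^*f+\operatorname{div}q,\\
&q\in K_1\quad\text{and}\quad\langle Du-w,\tilde q-q\rangle\le0\quad\text{for all }\tilde q\in K_1,\\
&p\in K_0\quad\text{and}\quad\langle\mathcal Ew,\tilde p-p\rangle\le0\quad\text{for all }\tilde p\in K_0.
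\end{aligned} \tag{3.4}
$$

*Proof.* The smooth compactly supported elements of $K_0$ are dense in $K_0$, because neither the convergence of $\phi_t$ nor the first bound in (2.5) used the constraint on the divergence. The same holds for $K_1$: by Lemma 2.1, the fields $M_t(A_t\tilde q)/((1+Ct)\kappa_t)$ lie in $K_1$ and converge to $\tilde q\in K_1$. On test functions, the pairings are integrals against the measures $\mathcal Ew$ and $Du-w$. Therefore

$$
R(u,w)=\sup_{\tilde q\in K_1}\langle Du-w,\tilde q\rangle+\sup_{\tilde p\in K_0}\langle\mathcal Ew,\tilde p\rangle.
$$

Both sides of the asserted equivalence require $p\in K$, so assume this. Since $\langle Du-w,q\rangle+\langle\mathcal Ew,p\rangle=\langle u,\operatorname{div}^2p\rangle$, the expansion that gave (3.3) now reads

$$
\begin{aligned}
\tfrac12\|Tu-f\|_{L^2}^2+R(u,w)+\mathcal D(p)={}&\tfrac12\|Bu-T^*f-\operatorname{div}q\|_B^2\\
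&+\sup_{\tilde q\in K_1}\langle Du-w,\tilde q-q\rangle+\sup_{\tilde p\in K_0}\langle\mathcal Ew,\tilde p-p\rangle.
\end{aligned}
$$

By Theorem 3.1 and Proposition 3.2, the left side vanishes exactly when $(u,w)$ and $p$ are both optimal. The three terms on the right are nonnegative, and they all vanish exactly when (3.4) holds. ∎

## 4. Conclusion

The dualization of weighted TGV reduces to the two formulae (2.4), a Taylor expansion along segments and the identity (3.3). The boundary of $\Omega$ enters these steps only through the cone property (2.1). The proof also provides explicit admissible test functions that converge in the full graph norm, for every exponent $1\le s<\infty$ and every choice of pointwise norms.

## Appendix A. Proof of Proposition 3.2

For $w\in\mathrm{BD}(\Omega)$ and $\phi\in C_c^\infty(\Omega,\mathcal S^{d\times d})$, integration by parts gives

$$
\langle u,\operatorname{div}^2\phi\rangle=\int_\Omega\phi:d\mathcal Ew-\int_\Omega\operatorname{div}\phi\cdot d(Du-w).
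$$

Hence $\mathrm{TGV}^2_{\boldsymbol\alpha}(u)\le R(u,w)<\infty$.

To attain equality, equip $C_0(\Omega,\mathcal S^{d\times d})\times C_0(\Omega,\mathbb R^d)$ with the norm

$$
\|(\phi,\psi)\|=\max\Big\{\sup_\Omega\frac{|\phi|_r}{\alpha_0},\ \sup_\Omega\frac{|\psi|_r}{\alpha_1}\Big\}.
$$

On the subspace of pairs $(\phi,-\operatorname{div}\phi)$ with $\phi\in C_c^\infty$, the functional $\langle u,\operatorname{div}^2\phi\rangle$ has norm $\mathrm{TGV}^2_{\boldsymbol\alpha}(u)$. By the Hahn–Banach and Riesz theorems, there are finite measures $\mu$ and $\nu$ with

$$
\langle u,\operatorname{div}^2\phi\rangle=\int_\Omega\phi:d\mu-\int_\Omega\operatorname{div}\phi\cdot d\nu,\qquad\int_\Omega\alpha_0\,d|\mu|_{r^*}+\int_\Omega\alpha_1\,d|\nu|_{r^*}=\mathrm{TGV}^2_{\boldsymbol\alpha}(u).
$$

The first identity says that the finite measure $w:=Du-\nu$ satisfies $\mathcal Ew=\mu$.

It remains to show that $w$ is absolutely continuous, which we do by a classical potential argument. Let $\eta\in C_c^\infty(\Omega)$ and $m:=\eta w$. Then $\mathcal Em$ is a compactly supported finite measure, and

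$$
\Delta m=2\operatorname{div}\mathcal Em-\nabla\operatorname{tr}\mathcal Em.
$$

Convolving with the fundamental solution $\Gamma$ of the Laplacian gives

$$
m_j=\sum_k\big(2\,\partial_k\Gamma*(\mathcal Em)_{jk}-\partial_j\Gamma*(\mathcal Em)_{kk}\big).
$$

The right side is locally integrable because $\nabla\Gamma$ is. As $\eta$ is arbitrary, the finite measure $w$ is absolutely continuous. Thus $w\in\mathrm{BD}(\Omega)$ and $R(u,w)=\mathrm{TGV}^2_{\boldsymbol\alpha}(u)$. ∎

## References

[1] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] K. Bredies, *Symmetric tensor fields of bounded deformation*, Ann. Mat. Pura Appl. **192** (2013), 815–851.

[3] K. Bredies and M. Holler, *A TGV-based framework for variational image decompression, zooming, and reconstruction. Part I: Analytics*, SIAM J. Imaging Sci. **8** (2015), 2814–2850.

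[4] K. Bredies, K. Kunisch and T. Pock, *Total generalized variation*, SIAM J. Imaging Sci. **3** (2010), 492–526.

[5] K. Bredies and T. Valkonen, *Inverse problems with second-order total generalized variation constraints*, Proceedings of SampTA 2011; arXiv:2005.09725.

[6] A. Chambolle, *An algorithm for total variation minimization and applications*, J. Math. Imaging Vision **20** (2004), 89–97.

[7] E. Davoli, R. Ferreira, I. Fonseca and J. A. Iglesias, *Dyadic partition-based training schemes for TV/TGV denoising*, arXiv:2305.07150.

[8] A. Ern and J.-L. Guermond, *Mollification in strongly Lipschitz domains with application to continuous and discrete de Rham complexes*, Comput. Methods Appl. Math. **16** (2016), 51–75.

[9] M. Hintermüller and K. Kunisch, *Total bounded variation regularization as a bilaterally constrained optimization problem*, SIAM J. Appl. Math. **64** (2004), 1311–1333.

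[10] M. Hintermüller, K. Papafitsoros and C. N. Rautenberg, *Variable step mollifiers and applications*, arXiv:1910.02751.

[11] M. Hintermüller, K. Papafitsoros, C. N. Rautenberg and H. Sun, *Dualization and automatic distributed parameter selection of total generalized variation via bilevel optimization*, arXiv:2002.05614.

[12] M. Hintermüller and C. N. Rautenberg, *On the density of classes of closed convex sets with pointwise constraints in Sobolev spaces*, J. Math. Anal. Appl. **426** (2015), 585–593.

[13] M. Hintermüller, C. N. Rautenberg and S. Rösel, *Density of convex intersections and applications*, Proc. R. Soc. A **473** (2017), 20160919.

[14] S. Hofmann, M. Mitrea and M. Taylor, *Geometric and transformational properties of Lipschitz domains, Semmes–Kenig–Toro domains, and other classes of finite perimeter domains*, J. Geom. Anal. **17** (2007), 593–647.
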